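# Correlated Binary Noise and Randomized Response: A Simulation Theorem for Differentially Private Mechanisms of Bounded Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlated noise has been proposed as a way to release binary matrices under differential privacy more accurately than independent bit flips allow. We bound this advantage for all tasks at once. A mechanism on $n$ bits has *order $d$* if the log-likelihood of each output is a polynomial of degree at most $d$ in the data. The XOR mechanism of Ji et al. has order two.

We prove that every purely $\epsilon$-differentially private mechanism of order $d$ is exactly a post-processing of randomized response, with a per-bit budget that does not depend on $n$. For all $\epsilon>0$ and $d\ge2$, the least such budget is
$$\Lambda_d(\epsilon)=\epsilon+\Theta\Big(\ln\frac1{1-(\epsilon/(1+\epsilon))^{1/d}}\Big),$$
which is $\epsilon+\Theta(\ln(d\epsilon))$ for $\epsilon\ge1$. For order two we find the exact value, $\Lambda_2(\epsilon)=\operatorname{arcosh}(1+\epsilon)+\sqrt{\epsilon^2+2\epsilon}$. The simulation is information-theoretic and need not be efficient. We also show that, at fixed $\epsilon$, no data-independent XOR noise of any order permits community recovery in an $N$-node stochastic block model of average degree $o(\sqrt N)$.

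## 1 INTRODUCTION

Social graphs, voting records and binarized medical features are all stored as binary matrices. The simplest way to release such a matrix under differential privacy [6] is randomized response [19], which flips every entry independently. It needs no trusted curator, but it loses much accuracy. A count of $n$ bits has error of order $\sqrt n$, whereas a curator can achieve constant error [4, 6].

Ji et al. [11] proposed that the curator correlate the flips. Their XOR mechanism draws its noise from a matrix-valued Bernoulli distribution, an Ising model in which any two entries may interact. They choose the interactions heuristically. This leaves open how much the best choice could achieve, and whether interactions among three or more entries could achieve much more.

Two obstacles stand in the way of an answer. First, a released matrix may be used for any task, so a bound for one loss function is not enough. Second, privacy is a weak constraint on higher-order interactions. It bounds the net effect of flipping a bit, but the absolute strengths of the interactions involving that bit may add up to a power of $n$. Standard expansions for Markov random fields require this sum to be bounded.

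We overcome the first obstacle by *simulation*: we reproduce the mechanism's output distribution exactly from one randomized response to the data. We overcome the second with an argument that never expands the log-likelihood into monomials. It uses only degree and privacy, so it applies well beyond XOR mechanisms.

Our contributions are the following. Privacy always means pure differential privacy with respect to one bit.

- We prove that every $\epsilon$-differentially private mechanism of order $d$ is a post-processing of randomized response with a budget independent of $n$. We determine the necessary increase in budget up to an absolute constant factor, for all $\epsilon>0$ and $d\ge2$ (Theorem 1).
- We determine the budget exactly for order two, the order of the mechanism in [11] (Theorem 2).
- We deduce that every private XOR noise of bounded order contains an independent i.i.d. component (Corollary 1). We also deduce that counting with constant error at fixed $\epsilon$ requires order $n^{\Omega(1)}$ (Corollary 2).
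- We show that, at fixed $\epsilon$, XOR noise of any order needs average degree $\Omega(\sqrt N)$ for community recovery in the two-block model (Theorem 3).

Section 2 reviews earlier work, and Section 3 gives the preliminaries. Section 4 states the simulation theorems, and Section 5 presents the two steps behind the general upper bound. Sections 6 and 7 treat counting and community detection, and Section 8 concludes. The appendices contain the full proofs.

## 2 RELATED WORK

**Mechanisms with Correlated Noise.** The XOR mechanism [11] is a binary counterpart of the matrix-variate Gaussian mechanism [5]. Pathegama et al. [15] show that correlated real-valued noise can approach the central optimum for summation. For bit flips, the two-party lower bound for Hamming distance of McGregor et al. [13] limits the accuracy of counting. These last two results concern one task each. Our simulation covers every task, for mechanisms of bounded order.

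**Simulation by Randomized Response.** The closest result is due to Kairouz, Oh and Viswanath [12]. They prove that randomized response is optimal among interactive protocols in which each party holds one bit. Their key fact is that each likelihood of such a protocol is a rank-one tensor. In our terms this is the order-one case, $\Lambda_1(\epsilon)=\epsilon$, and Lemma 1 restates their convex geometry. Our task is to place likelihoods of higher order in the same kind of cone.

**Gibbs Measures and Their Zeros.** Eldan and Gross [7] approximate mean-field Gibbs measures by mixtures of product measures. Bakshi et al. [1] obtain exact mixtures for quantum Gibbs states on bounded-degree graphs at high temperature. The classical expansions [9] and Barvinok's recent zero-free regions [2, 3] assume a bound on the summed strengths of the interactions at each site. Privacy gives no such bound for $d\ge3$. For example, a cubic form with random coefficients $\pm n^{-3/2}$ typically has Lipschitz constant $O(1)$, while that sum is $\Theta(\sqrt n)$.

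We borrow several tools.

- The bound on summed differences is from Filmus et al. [8].
- Holomorphic functions with uniformly bounded partial derivatives were used for dimension-free estimates by Sjöstrand [18].
- Passing from zero-freeness to the Taylor series of the logarithm is the basis of Barvinok's method [2, 3].
- Truncating an iteration at an exponentially small remainder is standard in averaging theory [16].
- The proof of Theorem 2 adapts Weitz's telescoping recursion [20] and Shearer's use of trees as extremal examples [17].

## 3 PRELIMINARIES

We list the entries of a binary matrix as a vector and encode a bit $b$ by $(-1)^b$. A dataset is then a point $x\in\{\pm1\}^n$, and $\oplus$ is the coordinatewise product. Table 1 collects the notation.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $x^S$, $x^j$ | $x$ with the coordinates in $S$, or coordinate $j$, flipped |
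| $D_jg(x)$ | $g(x^j)-g(x)$ |
| $\operatorname{Lip}(g)$ | $\max_{j,x}\lvert D_jg(x)\rvert$ |
| $\tilde g$, $\deg g$ | multilinear extension of $g$ to $\mathbb C^n$, and its degree |
| $p_y(x)$ | likelihood $\Pr[\mathbb M(x)=y]$ |
| $\Omega_w$ | open ellipse $\{\cos t:\lvert\operatorname{Im}t\rvert<w\}$, which contains $[-1,1]$ |

### 3.1 Differential Privacy

We write outputs as discrete and discard those that never occur. For continuous outputs, replace probabilities by densities and sums over $y$ by integrals.

**Definition 1.** *A mechanism $\mathbb M$ on $\{\pm1\}^n$ is $\epsilon$-differentially private if every $p_y$ is positive and $\operatorname{Lip}(\ln p_y)\le\epsilon$. It has order $d$ if $\deg\ln p_y\le d$ for every $y$.*

Privacy for whole rows implies privacy for single bits. Our upper bounds therefore apply to row-private mechanisms too, although the simulating budget is still per bit.

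An *XOR mechanism* outputs $x\oplus B$, where $B$ is independent of $x$. If $B$ has law $\mu$, then $p_y(x)=\mu(x\oplus y)$. So Markov random field noise with cliques of size at most $d$ gives order $d$, and the noise of [11] gives order two. Any private mechanism that reads at most $d$ fixed bits also has order $d$. Order is preserved under adaptive composition, because log-likelihoods add.

**Definition 2.** *Randomized response $\mathrm{RR}_\lambda$ flips each bit independently with probability $1/(1+e^\lambda)$. A mechanism is a post-processing of $\mathrm{RR}_\lambda$ if there is a Markov kernel $Q$ with $p_y(x)=\sum_zQ(y|z)\,\mathrm{RR}_\lambda(z|x)$ for all $x,y$.*

**Definition 3.** *A real function $u$ on $\{\pm1\}^n$ is $\lambda$-local if $\tilde u\ge0$ on $[-R,R]^n$, where $R=\coth(\lambda/2)$.*

By multilinearity it suffices to check the corners of the box. Sums and averages of $\lambda$-local functions are $\lambda$-local.

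**Lemma 1** (cf. [12]).

*(a) A function is $\lambda$-local if and only if it is a nonnegative combination of functions $e^{\langle a,x\rangle/2}$ with $\|a\|_\infty\le\lambda$. In particular, the product of a $\lambda$-local and a $\lambda'$-local function is $(\lambda+\lambda')$-local.*

*(b) A mechanism is a post-processing of $\mathrm{RR}_\lambda$ if and only if every $p_y$ is $\lambda$-local. One may then take $Q(y|z)=\tilde p_y(Rz)$.*

*Proof.* Under $\mathrm{RR}_\lambda(\cdot|x)$, the variables $Rz_j$ are independent with means $x_j$. Hence
$$u(x)=\sum_z\tilde u(Rz)\,\mathrm{RR}_\lambda(z|x).\tag{1}$$
Each $\mathrm{RR}_\lambda(z|x)$ is a positive multiple of $e^{\lambda\langle z,x\rangle/2}$. Conversely, the extension of $e^{\langle a,x\rangle/2}$ is $\prod_j(\cosh(a_j/2)+m_j\sinh(a_j/2))$, which is nonnegative on the box. This proves (a).

For (b), necessity follows from (a). Sufficiency follows from (1), since $\sum_y\tilde p_y=1$. □

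### 3.2 Background on Polynomials

**Lemma 2.** *Let $g$ be a polynomial of total degree at most $\ell$ with $|g|\le1$ on $[-1,1]^n$, and let $w>0$.*

*(a) We have $|g|\le e^{\ell w}$ on the closure of $\Omega_w^n$, which contains $[-\cosh w,\cosh w]^n$.*

*(b) (cf. [8]) If $g$ is real and multilinear, then $\sum_j|D_jg(x)|\le4\ell^2$ for all $x\in\{\pm1\}^n$.*

*Proof.* (a) By the maximum principle, it suffices to consider $z_j=\cos(\theta_j+iw)$ with $\theta_j$ real. The trigonometric polynomial $T(t)=g(\cos(\theta_1+t),\dots,\cos(\theta_n+t))$ has degree at most $\ell$ and is bounded by $1$ on $\mathbb R$. Bernstein's growth bound gives $|T(iw)|\le e^{\ell w}$.

(b) For $S\subseteq[n]$, let $\phi(t)$ be the value of $g$ at $x$ with the coordinates in $S$ multiplied by $t$. Markov's inequality for polynomials gives $|\phi'(1)|\le\ell^2$, and $\phi'(1)=-\frac12\sum_{j\in S}D_jg(x)$. Apply this separately to the positive and the negative differences. □

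## 4 SIMULATION BY RANDOMIZED RESPONSE

**Definition 4.** *$\Lambda_d(\epsilon)$ is the infimum of the $\lambda$ such that every $\epsilon$-differentially private mechanism of order $d$, on any number of bits, is a post-processing of $\mathrm{RR}_\lambda$.*

By Lemma 1, the infimum is attained whenever it is finite.

### 4.1 Mechanisms of Every Order

**Theorem 1.** *For $\epsilon>0$ and an integer $d\ge2$, put*
$$\omega=\ln\frac1{1-(\epsilon/(1+\epsilon))^{1/d}}.$$
*There is an absolute constant $C$ such that*
$$\epsilon+\omega/9\;\le\;\Lambda_d(\epsilon)\;\le\;\epsilon+C\omega .$$
*The lower bound already holds for XOR mechanisms. For fixed $\epsilon$, we also have $\ln d-O_\epsilon(1)\le\Lambda_d(\epsilon)\le6\ln d+O_\epsilon(1)$.*

*Proof.* The full proof is in Appendix A. It has three steps.

1. We write each likelihood as a mixture of randomized-response likelihoods multiplied by factors $e^g$, with $g$ exponentially small in a suitable seminorm (Proposition 2).
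2. We show that every such factor is local (Proposition 1).
3. For the lower bound, we use parity noise and Ising noise on trees. □

**Remark 1.** For $\epsilon\ge1$ we have $\omega=\Theta(\ln(d\epsilon))$. For fixed $d$ and $\epsilon\to0$ we have $\omega\sim\epsilon^{1/d}$. Correlation can help at a fixed budget, since $\Lambda_d(\epsilon)>\epsilon$. But for every prior, loss function and estimator, the gain is at most that of raising the budget of independent noise to $\Lambda_d(\epsilon)$. Every statistical lower bound for randomized response at that budget therefore holds for all $\epsilon$-differentially private mechanisms of order $d$.

**Corollary 1.** *If $x\mapsto x\oplus B$ is $\epsilon$-differentially private and has order $d\ge2$, then $B$ has the law of $B'\oplus B''$. Here $B''$ has i.i.d. entries with flip probability $1/(1+e^{\Lambda_d(\epsilon)})$, and $B'$ is independent of $B''$.*

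*Proof.* The kernel of Lemma 1 is $Q(y|z)=\tilde\mu(R\,(y\oplus z))$, which is itself an XOR mechanism. □

### 4.2 Mechanisms of Order Two

**Theorem 2.** *For every $\epsilon>0$,*
$$\Lambda_2(\epsilon)=\min_{0<r<1}\Big(\ln\frac1r+\epsilon\,\frac{1+r}{1-r}\Big)=\operatorname{arcosh}(1+\epsilon)+\sqrt{\epsilon^2+2\epsilon}.$$
*No smaller budget suffices for all XOR mechanisms with Ising noise on trees.*

*Proof.* Locality amounts to nonnegativity of an Ising partition function at negative activities. We prove this by induction on the vertices, and show that deep trees of large degree match the bound. See Appendix B. □

**Remark 2.** Theorem 2 covers every choice of parameters in [11], with $\epsilon$ the actual privacy level of that choice. It also covers the graph release in [11], whose log-likelihood before post-processing is quadratic in the edge bits. At $\epsilon=0.1$, $0.5$ and $1$, the noise contains independent flips of probability about $0.289$, $0.111$ and $0.045$, whatever the size of the matrix.

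## 5 DECOMPOSING A LIKELIHOOD

Our construction produces functions of growing degree. We measure them with a seminorm that charges exponentially for degree.

**Definition 5.** *For $\sigma\ge0$ and a real function $g$ on $\{\pm1\}^n$, let*
$$\|g\|_\sigma=\inf\sum_{\ell\ge0}e^{\sigma\ell}\operatorname{Lip}(g_\ell),$$
*where the infimum is over finite real decompositions $g=\sum_\ell g_\ell$ with $\deg g_\ell\le\ell$.*

### 5.1 Small Log-Likelihoods

Put $\kappa(w)=1/(1+e^{\pi^2/(2w)})$.

**Proposition 1.** *Let $0<w\le2$ and $\sigma>w$. If $\|g\|_\sigma\le\kappa(w)$, then $e^g$ is $\lambda$-local for $\lambda=2\ln\coth\frac{\sigma-w}2$.*

*Proof.* We average out one bit at a time. The Schwarz–Pick lemma shows that a small bound on the partial derivatives of the logarithm survives each step with no loss. We then extrapolate from $[-1,1]^n$ to a larger box. See Appendix C. □

### 5.2 Reduction to Small Log-Likelihoods

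At fixed $\epsilon$ we must work at $\sigma\approx1/d$. There Proposition 1 requires a seminorm exponentially small in $d$. The next proposition reduces the seminorm to $2^{-K}$ at a cost in budget that is only logarithmic in $K$.

**Proposition 2.** *Let $s>0$, $\|f\|_s\le L$, and let $K\ge2$ be an integer. Put*
$$\lambda_1=\ln\big(1+24(L+1)e^{L+1}K^2/s^2\big).$$
*There are finitely many $\lambda_1$-local functions $u_y$, and bounded random functions $g_y$ with $\|g_y\|_{s/2}\le2^{-K}$, such that*
$$e^f=\sum_yu_y\,\mathbb E[e^{g_y}].$$

*Proof.* We run the bit-flip process backward approximately, using a truncated Picard iteration. The Feynman–Kac formula turns the error into the factors $e^{g_y}$. See Appendix D. □

## 6 CASE STUDY I: COUNTING

**Corollary 2.** *Let $x$ be uniform on $\{\pm1\}^n$. Any estimate of $|\{j:x_j=-1\}|$ from an $\epsilon$-differentially private mechanism of order $d\ge2$ has mean squared error at least*
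$$\frac n{4\cosh^2(\Lambda_d(\epsilon)/2)}.$$
*For fixed $\epsilon$, this is $\Omega(n/d^6)$.*

*Proof.* The estimate is a post-processing of $\mathrm{RR}_\lambda$ with $\lambda=\Lambda_d(\epsilon)$. Given the randomized response, the bits are independent, and each indicator has variance $1/(4\cosh^2(\lambda/2))$. □

Conversely, for $d\le n$, adding two-sided geometric noise to the count of each block of $d$ bits has order $d$ and mean squared error $O_\epsilon(n/d)$. At fixed $\epsilon$, the best gain over randomized response is therefore $d^{\Theta(1)}$, and constant error requires order $n^{\Omega(1)}$.

## 7 CASE STUDY II: COMMUNITY DETECTION

Community detection is a main application in [11]. For this task, even unbounded order cannot change the degree that XOR noise requires by more than a factor depending on $\epsilon$.

Let the labels $\xi\in\{\pm1\}^N$ be uniform. Given $\xi$, join each pair of nodes independently, with probability $a$ if their labels agree and $b$ otherwise, where $0\le b\le a\le1/4$. Let $\mathbf A$ be the resulting edge vector over $\mathbb F_2$.

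**Theorem 3.** *Let $Y=T\mathbf A\oplus B$, where $T$ is a fixed linear map over $\mathbb F_2$ and $B$ is independent of $(\xi,\mathbf A)$. If this mechanism is $\epsilon$-differentially private for single edges, then every estimator $\hat\xi(Y)\in\{\pm1\}^N$ satisfies*
$$\mathbb E\big[(\langle\hat\xi,\xi\rangle/N)^2\big]\le\frac1N+2(a-b)\sqrt N\sinh(\epsilon/2).$$

*Proof.* Changing one label changes $N-1$ edge probabilities with independent signs. Because the noise is independent of the graph, their effects cancel down to order $\sqrt N$. See Appendix E. □

**Remark 3.** At fixed $\epsilon$, the overlap tends to zero when the average degree is $o(\sqrt N)$. Randomized response followed by spectral clustering succeeds once $(a-b)\sqrt N$ is large (cf. [10]). Indeed, the centered matrix has a rank-one signal of size $\tanh(\epsilon/2)(a-b)N/2$ and noise of norm $O(\sqrt N)$. A curator who is not restricted to XOR noise can succeed at logarithmic degree [14].

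## 8 CONCLUSIONS

A purely private mechanism of bounded order can be replaced exactly by independent bit flips followed by post-processing, with a budget independent of the size of the data. We have determined the extra budget up to a constant factor for every order, and exactly for order two.

Three questions remain open. The first is the coefficient of $\ln d$, which we have placed between $1$ and $6$. The second is whether the post-processing can be sampled efficiently. The third is whether an analogue holds for approximate differential privacy.

## A PROOF OF THEOREM 1

We use Theorem 2 and Propositions 1 and 2, whose proofs do not depend on this appendix. Put $s=\frac1d\ln(1+1/\epsilon)$, so that $\omega=-\ln(1-e^{-s})$. Then
$$\max\{e^{-s},\ln(1/s)\}\le\omega\le\ln(1+1/s),\qquad d\epsilon\le1/s\le d(1+\epsilon).\tag{2}$$

**Upper bound.** By Lemma 1, we must show that $e^f$ is $(\epsilon+C\omega)$-local whenever $\deg f\le d$ and $\operatorname{Lip}(f)\le\epsilon$. Such an $f$ satisfies $\|f\|_\sigma\le\epsilon e^{\sigma d}$. In particular, $\|f\|_s\le1+\epsilon$.

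Suppose $s\ge5$. Then $\epsilon<1$, and
$$\|f\|_{s-3}\le(1+\epsilon)e^{-3d}\le2e^{-6}<\kappa(1).$$
Proposition 1 with $w=1$ gives the budget
$$2\ln\coth\frac{s-4}2=4\operatorname{artanh}(e^{4-s})\le5e^{4-s}\le5e^4\omega .$$

Suppose $s<5$. Take $w=s/4$ and $K=\lceil34/s\rceil$. Then $1+28.5/s\le K\le39/s$. Since $2\pi^2/\ln2<28.5$,
$$2^{-K}\le\tfrac12e^{-2\pi^2/s}\le\kappa(w).$$
Apply Proposition 2 with $L=1+\epsilon$. By Proposition 1 with $\sigma=s/2$, every factor $e^{g_y}$ is $\lambda_2$-local, where $\lambda_2=2\ln\coth(s/8)\le2\ln(1+8/s)$. By Lemma 1(a), $e^f$ is local with budget
$$\lambda_1+\lambda_2\le\epsilon+\ln(2+\epsilon)+6\ln(1+1/s)+O(1).$$
By (2), we have $\epsilon\le1/s$ and $\omega\ge\max\{e^{-5},\ln(1/s)\}$. So this budget is $\epsilon+O(\omega)$. For fixed $\epsilon$ it is at most $6\ln d+O_\epsilon(1)$.

**Lower bound.** Write $\Lambda=\Lambda_d(\epsilon)$ and $\tau=\tanh(\epsilon/2)$. On $d$ bits, take XOR noise with law
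$$\mu(x)\propto e^{\epsilon x_1\cdots x_d/2}\propto1+\tau x_1\cdots x_d .$$
The mechanism is $\epsilon$-differentially private and has order $d$. Its likelihoods are $\lambda$-local only if $\tau\coth^d(\lambda/2)\le1$. Hence $\tanh(\Lambda/2)\ge\rho:=\tau^{1/d}$, or equivalently
$$d\operatorname{artanh}(e^{-\Lambda})\le\operatorname{artanh}(e^{-\epsilon}).\tag{3}$$
This gives $\Lambda\ge\ln d-O_\epsilon(1)$.

Suppose $\epsilon\le1$. Then $\tau\le\rho\sqrt\tau\le0.7\rho$. By convexity of $\operatorname{artanh}$,
$$\Lambda-\epsilon\ge2\operatorname{artanh}\rho-2\operatorname{artanh}\tau\ge0.6\operatorname{artanh}\rho\ge-0.3\ln(1-\rho).$$
Let $r=e^{-s}$. We have $\tau\ge\epsilon/(2+\epsilon)\ge r^d/2$ and $r^d\le1/2$. Thus $\rho\ge\max\{r^2,r/\sqrt2\}$, and
$$\omega=-\ln(1-r^2)+\ln(1+r)\le-(1+\sqrt2)\ln(1-\rho).$$
It follows that $\Lambda-\epsilon\ge\omega/9$.

Suppose $\epsilon\ge1$. Then $\operatorname{artanh}(e^{-\epsilon})\le1.05e^{-\epsilon}$, so (3) gives $\Lambda-\epsilon\ge\ln(d/1.05)\ge\frac12\ln d$. Theorem 2 gives $\Lambda-\epsilon\ge\operatorname{arcosh}(1+\epsilon)\ge\ln(2+\epsilon)$. By (2),
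$$\omega\le\ln d+\ln(2+\epsilon)\le3(\Lambda-\epsilon).$$
All the examples used are XOR mechanisms. □

## B PROOF OF THEOREM 2

Let $\Phi(\epsilon)$ denote the minimum in the theorem. With $r=e^{-v}$, the objective is $v+\epsilon\coth(v/2)$. It is minimized at $\cosh v=1+\epsilon$, which gives the closed form.

A *system* consists of a finite set $V$, activities $a_i\ge0$, and symmetric real weights $w_{ij}$ for $i\ne j$. Put $W_i=\sum_j|w_{ij}|$ and
$$Z=\sum_{S\subseteq V}\ \prod_{i\in S}(-a_i)\prod_{i\in S,\,j\notin S}e^{w_{ij}}.$$
Split $Z=Z_v^{\rm out}+Z_v^{\rm in}$ according to whether $v\notin S$ or $v\in S$. Put $\theta_v=-Z_v^{\rm in}/Z_v^{\rm out}$.

**Lemma 3.** *Let $0<r<1$ and $c=(1+r)/(1-r)$. Suppose that $a_i\le re^{-cW_i}$ for all $i$. Then every $v$ satisfies $Z_v^{\rm out}>0$ and $0\le\theta_v\le a_ve^{cW_v}$. In particular, $Z>0$.*

*Proof.* We use induction on $|V|$. The case of one vertex is immediate. Label $V\setminus\{v\}$ as $1,\dots,k$, and let $\pi(S)$ be the weight of $S$ in the system with $v$ deleted. Define
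$$Y_i=\sum_{S\subseteq[k]}\pi(S)\prod_{j\le i,\ j\notin S}e^{w_{vj}}\prod_{j>i,\ j\in S}e^{w_{vj}} .$$
Then $Z_v^{\rm out}=Y_0$ and $Z_v^{\rm in}=-a_vY_k$.

Fix $i\ge1$, write $w=w_{vi}$, and omit the factor with $j=i$ from this sum. The result is a positive multiple of the partition function of a system on $[k]$. In that system $a_i$ is unchanged, and every other $a_j$ is multiplied by $e^{\pm w_{vj}}$. Each $W_j$ has decreased by $|w_{vj}|$ and $c\ge1$, so the hypothesis still holds.

By induction, the ratio $\theta$ of that system at $i$ satisfies
$$0\le\theta\le a_ie^{c(W_i-|w|)}\le re^{-c|w|}.$$
Moreover, for some $Y>0$,
$$Y_{i-1}=Y(1-e^w\theta),\qquad Y_i=Y(e^w-\theta).$$
Both are positive, since $\theta<e^{-|w|}$.

If $w\le0$, then $Y_i\le Y_{i-1}$. If $w>0$, the inequality $Y_i\le e^{cw}Y_{i-1}$ reads
$$\theta(e^{(c+1)w}-1)\le e^{cw}-e^w.$$
Since $\theta\le re^{-cw}$, it follows from $(1+r)e^w\le e^{cw}+re^{-cw}$. This last inequality is Jensen's, because $c(1-r)/(1+r)=1$.

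Thus $Y_i/Y_{i-1}\le e^{c|w_{vi}|}$ in both cases. Multiplying over $i$ gives $\theta_v\le a_ve^{cW_v}\le r<1$. □

**Upper bound.** Let $f=\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j$, with $J$ symmetric and $\operatorname{Lip}(f)\le\epsilon$. Additive constants play no role. The Lipschitz condition says that $2|h_i|+2\sum_j|J_{ij}|\le\epsilon$ for all $i$.

Put $u=e^f$ and $R=\coth(\lambda/2)$. For $x\in\{\pm1\}^n$,
$$\tilde u(Rx)=\Big(\frac{1+R}2\Big)^n\sum_S(-e^{-\lambda})^{|S|}u(x^S)=\Big(\frac{1+R}2\Big)^nu(x)\,Z,\tag{4}$$
where the system has $a_i=e^{-\lambda-2h_ix_i}$ and $w_{ij}=-2J_{ij}x_ix_j$.

For $\lambda=\ln(1/r)+c\epsilon$, we have $a_i\le re^{-c(\epsilon-2|h_i|)}\le re^{-cW_i}$. Lemma 3 shows that $u$ is $\lambda$-local. Hence $\Lambda_2(\epsilon)\le\Phi(\epsilon)$.

**Lower bound.** Let $\Delta$ be odd and put $w=\epsilon/(\Delta+1)$. On the complete $\Delta$-ary tree of depth $k$, take noise proportional to
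$$u_k(x)=\exp\Big(-\frac w2\sum_{\text{edges }ij}x_ix_j\Big).$$
Each of these XOR mechanisms is $\epsilon$-differentially private.

Suppose that all $u_k$ are $\lambda'$-local, and let $\lambda>\lambda'$. By Lemma 1(a), $\tilde u_k$ is strictly positive on $[-R,R]^n$. Consider the system in (4) at $x=(1,\dots,1)$. At the root, $Z^{\rm out}$ is a positive multiple of $\tilde u_k$ evaluated with the root coordinate equal to $1$ and all others equal to $R$. So it is positive.

Write $Z_k^{\rm out}$ and $\theta_k$ for the values at the root of the depth-$k$ tree. Then $\theta_0=e^{-\lambda}$, and
$$Z_{k+1}^{\rm out}=\big(Z_k^{\rm out}(1-e^w\theta_k)\big)^\Delta,\qquad\theta_{k+1}=e^{-\lambda}\Big(\frac{e^w-\theta_k}{1-e^w\theta_k}\Big)^\Delta .$$
Since $\Delta$ is odd, positivity forces $0<\theta_k<e^{-w}$ for every $k$. For $\theta$ in this range and $0\le v\le w$,
$$\frac{d}{dv}\ln\frac{e^v-\theta}{1-e^v\theta}=\frac{1-\theta^2}{1+\theta^2-2\theta\cosh v}\ge\frac{1+\theta}{1-\theta}.$$
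Integrating over $[0,w]$ gives
$$\ln\frac{\theta_{k+1}}{\theta_k}\ge-\lambda+\ln\frac1{\theta_k}+\Delta w\,\frac{1+\theta_k}{1-\theta_k}\ge\Phi(\Delta w)-\lambda .$$
The sequence $\theta_k$ is bounded, so $\lambda\ge\Phi(\Delta w)$. Letting $\lambda\downarrow\lambda'$ gives $\lambda'\ge\Phi(\Delta w)$. As $\Delta\to\infty$, this bound tends to $\Phi(\epsilon)$. □

## C PROOF OF PROPOSITION 1

Write $\Omega=\Omega_w$ and $\kappa=\kappa(w)$. Since $w\le2$, we have $\kappa<1/8$. The first lemma says that averaging with slightly complex weights does not increase the supremum of a holomorphic function.

**Lemma 4.** *Let $h$ be holomorphic on $\Omega$ with $|h|\le1$. If $q\in\mathbb C$ is within distance $\kappa$ of $[0,1]$, then $|qh(1)+(1-q)h(-1)|\le1$.*

*Proof.* We may assume $|h|<1$, since otherwise $h$ is constant. Put $\alpha=h(1)$ and $\beta=h(-1)$.

The map $t\mapsto\tanh(\pi t/(4w))$ sends the strip $|\operatorname{Im}t|<w$ conformally onto the unit disc. It sends $0$ to $0$ and $\pi$ to $1-2\kappa$. The Schwarz–Pick lemma, applied to $h\circ\cos$, gives
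$$|\alpha-\beta|\le(1-2\kappa)|1-\bar\alpha\beta|\le(1-2\kappa)\big(1-|\alpha|^2+|\alpha-\beta|\big).$$
Hence $\kappa|\alpha-\beta|\le1-|\alpha|$. By symmetry, $\kappa|\alpha-\beta|\le1-|\beta|$. Therefore
$$|q\alpha+(1-q)\beta|\le\max\{|\alpha|,|\beta|\}+\kappa|\alpha-\beta|\le1.\qquad\square$$

**Lemma 5.** *Let $F$ be holomorphic on $\Omega^n$, with $|\partial_jF|\le\kappa$ for all $j$. Then $\mathbb E\,e^{F(X)}\ne0$ whenever $X\in\{\pm1\}^n$ has independent coordinates.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Let $p=\Pr[X_n=1]$. For $z\in\Omega^{n-1}$, put $G(z)=F(z,1)-F(z,-1)$.

Integration along $[-1,1]$ gives $|G|\le2\kappa$. Hence $|e^G-1|\le\frac52\kappa\le\frac5{16}$. The function
$$\hat F(z)=F(z,-1)+\operatorname{Log}\big(1+p(e^{G(z)}-1)\big)$$
is therefore holomorphic, and $e^{\hat F(z)}=\mathbb E\,e^{F(z,X_n)}$. Its partial derivatives are
$$\partial_j\hat F(z)=q\,\partial_jF(z,1)+(1-q)\,\partial_jF(z,-1),\qquad q=\frac{pe^G}{1+p(e^G-1)}.$$
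Here
$$|q-p|=\frac{p(1-p)|e^G-1|}{|1+p(e^G-1)|}\le\frac14\cdot\frac{5\kappa}2\cdot\frac{16}{11}<\kappa .$$
For fixed $z$, apply Lemma 4 to $\partial_jF(z,\cdot)/\kappa$. This gives $|\partial_j\hat F|\le\kappa$, so the induction hypothesis applies to $\hat F$. □

*Proof of Proposition 1.* Choose $g=\sum_\ell g_\ell$ with $\deg g_\ell\le\ell$ and $\sum_\ell e^{\sigma\ell}\operatorname{Lip}(g_\ell)\le2\kappa$. We may discard the constant $g_0$.

For $\zeta\in\mathbb C$, put $F_\zeta=\sum_{\ell\ge1}\zeta^\ell\tilde g_\ell$. Let $Z(\zeta,m)$ be the multilinear extension of $x\mapsto e^{F_\zeta(x)}$, evaluated at $m$. It is entire in $\zeta$, and $Z(0,m)=1$.

The coefficient of $\zeta^\ell$ in $Z$ is a real polynomial in $m$ of degree at most $\ell$. The same therefore holds for the coefficients of the formal logarithm,
$$\ln Z(\zeta,m)=\sum_{\ell\ge1}c_\ell(m)\zeta^\ell.\tag{5}$$

On $[-1,1]^n$ we have $|\partial_j\tilde g_\ell|\le\operatorname{Lip}(g_\ell)/2$. By Lemma 2(a), $|\partial_jF_\zeta|\le\kappa$ on $\Omega^n$ whenever $|\zeta|<e^{\sigma-w}$. For $m\in[-1,1]^n$, the value $Z(\zeta,m)$ is the expectation of $e^{F_\zeta}$ under the product measure with means $m$. By Lemma 5, it has no zero in this disc.

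On the same set of $(\zeta,m)$, we have $|Z|\le e^\beta$ for some finite $\beta$, which may depend on $n$ and $g$. Carathéodory's inequality bounds the Taylor coefficients of a function whose real part is bounded above. It gives
$$|c_\ell(m)|\le2\beta e^{-(\sigma-w)\ell}\qquad\text{for }m\in[-1,1]^n.$$

Now let $0<v<\sigma-w$ and $m\in[-\cosh v,\cosh v]^n$. Lemma 2(a) gives $|c_\ell(m)|\le2\beta e^{-(\sigma-w-v)\ell}$. So (5) converges in a disc of radius greater than $1$. Its exponential equals $Z(\cdot,m)$ there, because the two have the same Taylor coefficients.

The $c_\ell(m)$ are real, so $Z(1,m)>0$. By continuity, the extension of $e^g$ is nonnegative on the box with $R=\cosh(\sigma-w)$. Solving $\coth(\lambda/2)=R$ gives the stated $\lambda$. □

## D PROOF OF PROPOSITION 2

For a real function $F$ on the cube, put $H(F)=\sum_j(e^{D_jF}-1)$.

**Lemma 6.** *If $0<\gamma\le\sigma$ and $\|F\|_\sigma,\|G\|_\sigma\le M$, then*
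$$\|H(F)-H(G)\|_{\sigma-\gamma}\le3\gamma^{-2}e^M\|F-G\|_\sigma .$$

*Proof.* Define the multilinear map $P_k(g_1,\dots,g_k)=\sum_j\prod_{a=1}^kD_jg_a$. Suppose that $\deg g_a\le\ell_a$, and let $\ell=\sum_a\ell_a$. Then $\deg P_k\le\ell$.

Apply $D_i$ to each product and telescope, using $D_iD_j=D_jD_i$. Lemma 2(b), applied to $D_ig_a$, gives
$$|D_iP_k(x)|\le\sum_a\Big(\sum_j|D_jD_ig_a(x)|\Big)\prod_{b\ne a}\operatorname{Lip}(g_b)\le4\ell^2\prod_a\operatorname{Lip}(g_a).$$
We also have $4\ell^2e^{-\gamma\ell}\le16/(e\gamma)^2\le3\gamma^{-2}$. Decomposing each argument as in Definition 5, we obtain for arbitrary $g_a$
$$\|P_k(g_1,\dots,g_k)\|_{\sigma-\gamma}\le3\gamma^{-2}\prod_a\|g_a\|_\sigma .$$

Finally, $H(F)=\sum_{k\ge1}P_k(F,\dots,F)/k!$. Replace $F$ by $G$ one argument at a time, and use $\sum_{k\ge1}kM^{k-1}/k!=e^M$. □

*Proof of Proposition 2.* Set
$$M=L+1,\quad\gamma=\frac s{2K},\quad\sigma_k=s-k\gamma,\quad\Gamma=3\gamma^{-2}e^M,\quad t=\frac1{2\Gamma M}.$$

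**Step 1: an approximate backward flow.** For $0\le\tau\le t$, define
$$F^0_\tau=f,\qquad F^{k+1}_\tau=f-\int_0^\tau H(F^k_v)\,dv .$$
We claim that $\|F^k_\tau-F^{k-1}_\tau\|_{\sigma_k}\le2^{-k}$ for $1\le k\le K$.

For $k=1$, Lemma 6 with $G=0$ gives the bound $t\Gamma M=1/2$. If the claim holds up to $k<K$, then $F^k_\tau$ and $F^{k-1}_\tau$ have $\sigma_k$-seminorm at most $M$. Lemma 6 bounds the next difference by $t\Gamma2^{-k}\le2^{-k-1}$. This proves the claim.

Let $F=F^{K-1}$. Its residual is
$$E_\tau:=\partial_\tau F_\tau+H(F_\tau)=H(F^{K-1}_\tau)-H(F^{K-2}_\tau).$$
By Lemma 6,
$$\int_0^t\|E_\tau\|_{s/2}\,d\tau\le t\Gamma\,2^{-(K-1)}\le2^{-K}.\tag{6}$$

**Step 2: an exact identity.** Let $X_\tau$ start at $x$, with each coordinate flipping independently at rate $1$. Its generator is $\sum_jD_j$, and
$$\Big(\partial_\tau+\sum_jD_j\Big)e^{F_\tau}=E_\tau e^{F_\tau}.$$
Thus $\exp\big(F_\tau(X_\tau)-\int_0^\tau E_v(X_v)\,dv\big)$ is a martingale. Since $F_0=f$,
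$$e^{f(x)}=\sum_ye^{F_t(y)}\Pr\nolimits_x[X_t=y]\;\mathbb E_x\Big[e^{-\int_0^tE_\tau(X_\tau)\,d\tau}\,\Big|\,X_t=y\Big].\tag{7}$$

The transition probability is $\prod_j(1+e^{-2t}x_jy_j)/2$. This is randomized response with budget $\ln\coth t\le\ln(1+1/t)=\lambda_1$. Hence $u_y(x)=e^{F_t(y)}\Pr_x[X_t=y]$ is $\lambda_1$-local.

**Step 3: coupling the starting points.** Fix $y$. Given both endpoints, the coordinates of $X$ are independent bridges. For each $j$, independently sample a bridge $\beta_j^+$ from $+1$ to $y_j$ and a bridge $\beta_j^-$ from $-1$ to $y_j$. For every $x$, the path $\phi_\tau(x)=(\beta_j^{x_j}(\tau))_j$ then has the conditional law in (7).

For a fixed sample and a fixed $\tau$, the $j$th coordinate of $\phi_\tau(x)$ is one of the functions $x_j$, $-x_j$, $1$, $-1$. Composition with $\phi_\tau$ therefore increases neither degrees nor Lipschitz constants. By (6), the bounded random function
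$$g_y(x)=-\int_0^tE_\tau(\phi_\tau(x))\,d\tau$$
satisfies $\|g_y\|_{s/2}\le2^{-K}$. Equation (7) is now the required decomposition. □

## E PROOF OF THEOREM 3

Let $\mu$ be the law of $B$. For a pair $e$ of nodes, let $T_e$ be the image under $T$ of its indicator vector. Define $\nabla_e\nu(y)=\nu(y\oplus T_e)-\nu(y)$. These operators commute, and $\nabla_e^2=-2\nabla_e$.

Adding $T_e$ with probability $p$ acts on laws as the Markov operator
$$I+p\nabla_e=e^{t(p)\nabla_e},\qquad t(p)=-\tfrac12\ln(1-2p).$$
The law of $Y$ given $\xi$ is thus $P_\xi=\exp(\sum_et_e\nabla_e)\mu$, where each $t_e$ equals $t(a)$ or $t(b)$. Put $\delta=t(a)-t(b)$. Since $a\le1/4$, we have $\delta\le2(a-b)$.

Flipping $\xi_v$ changes $t_{uv}$ by $-\delta\xi_u\xi_v$ for each $u\ne v$. Differentiate along the segment between the two parameter vectors. Markov operators contract the $\ell_1$ norm, so
$$\|P_\xi-P_{\xi^v}\|_1\le\delta\,\Big\|\sum_{u\ne v}\xi_u\nabla_{uv}\mu\Big\|_1 .$$

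By privacy, $\nabla_e\mu$ vanishes off the support of $\mu$. Under $\mu$, the variable $\nabla_e\mu/\mu$ has mean zero and lies in $[e^{-\epsilon}-1,e^\epsilon-1]$. Its second moment is therefore at most $(e^\epsilon-1)(1-e^{-\epsilon})=4\sinh^2(\epsilon/2)$. The labels are independent signs, so Cauchy–Schwarz gives
$$\mathbb E_\xi\|P_\xi-P_{\xi^v}\|_1\le2\delta\sqrt N\sinh(\epsilon/2).$$

For $u\ne v$, pairing $\xi$ with $\xi^v$ yields
$$\mathbb E[\xi_u\xi_v\hat\xi_u\hat\xi_v]\le\tfrac12\,\mathbb E_\xi\|P_\xi-P_{\xi^v}\|_1\le2(a-b)\sqrt N\sinh(\epsilon/2).$$
Average over all ordered pairs $(u,v)$. The diagonal pairs contribute $1/N$. □
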